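# THE EXACT COST OF EFFICIENT COMPUTATION IN REDUCED-RANK LINEAR DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how well an efficient method can perform reduced-rank linear discriminant analysis when the class means need not have low rank. Suppose that some $d$ directions classify the Gaussian classes with error at most $\rho$. For any fixed $m>d$, we construct a convex program whose randomly rounded solution gives $m$ directions with error $\{1+o(1)\}Z_{d,m}[d/\{8\log(1/\rho)\}]^{m/2}$ or less, as $\rho\to0$. The bound is uniform over the number of classes, the number of variables, and all parameters. The constant $Z_{d,m}$ is a maximal packing energy, and for $d=1$ it is an explicit multiple of the Riemann zeta value $\zeta(m)$. We prove that any improvement, even in the leading constant, is NP-hard. One extra direction is also necessary: for $m=d$, it is NP-hard to distinguish an optimal error near zero from an optimal error near one. The upper bound extends to estimated parameters.

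**Key words and phrases:** Bayes error, computational lower bound, convex optimization, dimension reduction, linear discriminant analysis.

## 1. Introduction

Reduced-rank linear discriminant analysis (LDA) assigns an observation to one of $K$ Gaussian classes using a few linear combinations of $p$ predictors. If the discriminant directions span only $d$ dimensions, then $d$ combinations lose no information. Under this low-rankness condition, Zeng, Zhang and Mai (2023) estimate the subspace consistently with a convex program, and Bing, Li and Wegkamp (2024) bound the excess risk of a regression-based rule. Zeng, Zhang and Mai (2023, Sec. 3) also propose low rank as an approximation when $K$ is large. The natural target is then the $d$-dimensional subspace with the smallest classification error, and we denote this error by $R_d$. We ask whether an efficient formulation can still find such a subspace.

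There are two approaches to this problem. The first minimizes the error directly. Geisser (1977) and Schervish (1984) study three classes. Hamsici and Martinez (2008) find the best single direction by solving a convex problem for each ordering of the projected means, and add further directions greedily. The second approach optimizes a surrogate, such as a weighted Fisher criterion (Loog, Duin and Haeb-Umbach (2001)), the harmonic mean or minimum of the pairwise distances (Bian and Tao (2008, 2011)), or the mutual information (Chen et al. (2012)). General rounding theorems for semidefinite programs apply to the minimum distance, but at a fixed rank they lose a power of $K$ (Luo et al. (2007); So, Ye and Zhang (2008)). None of these works gives a polynomial-time method whose error is controlled by $R_d$ uniformly in $K$.

In this paper, we find the best such guarantee, including its leading constant, when $R_d$ is small. Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With $d$ directions, no polynomial-time method can guarantee an error bounded away from one. With $m>d$ directions, the best guarantee is of order $\{\log(1/R_d)\}^{-m/2}$. For example, if one direction attains error $\rho$, then the optimal polynomial-time guarantee for a two-dimensional discriminant plot is
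$$\{1+o(1)\}\,\frac{\pi^2}{24\log(1/\rho)},\qquad \rho\to0 .$$
A single convex program attains these guarantees without knowing $d$.

Our objective is a bounded convex relative of the harmonic mean criterion, and our rounding is the Gaussian rounding of the works cited above. For the lower bounds, we use the label cover framework of Guruswami et al. (2016), in the form given by Briët, Regev and Saket (2017). The construction for $m=d$ is inspired by the random Cantor sets of Peres and Solomyak (2002). The new ingredients are the objective, a rounding bound with the sharp constant, and random class configurations that force the same constant on every efficient method.

We use the following notation. The standard normal density in any dimension is $\phi$, and $\Phi$ is the univariate distribution function. The orthogonal projection onto $\mathcal S$ is $P_{\mathcal S}$, and $\|\cdot\|$ is the Euclidean or operator norm. Points are $D$-separated if their pairwise distances are at least $D$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$.

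## 2. Reduced-Rank LDA Without the Low-Rankness Condition

### 2.1. The best rank-$d$ rule

We consider the model
$$\Pr(Y=k)=\pi_k>0,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad k=1,\ldots,K, \tag{2.1}$$
where $\Sigma$ is nonsingular and the classes are ordered so that $\pi_1\ge\cdots\ge\pi_K$. For a subspace $\mathcal S$ with basis $\beta$, let $R(\mathcal S)$ be the Bayes error based on $\beta^\top X$. Define
$$R_d=\min_{\dim(\mathcal S)\le d}R(\mathcal S).$$
Replacing $X$ with $\Sigma^{-1/2}X$ leaves $R_d$ unchanged, so we take $\Sigma=I_p$ unless stated otherwise. Write $\delta_{jk}=\mu_j-\mu_k$. For a configuration of points $u=(u_1,\ldots,u_K)$, let
$$\operatorname{err}(u)=1-\int\max_k\pi_k\phi(z-u_k)\,dz .$$
Then $R(\mathcal S)=\operatorname{err}(P_{\mathcal S}\mu_1,\ldots,P_{\mathcal S}\mu_K)$.

**Remark 1.** Fisher's leading $m$ directions can fail even when $R_1$ is arbitrarily small. Take equiprobable classes with means $Te_i+Dje_0$, for $1\le i\le m+1$ and $1\le j\le r$, where $e_0,\ldots,e_{m+1}$ are orthonormal. For large $T$, those directions are orthogonal to $e_0$, so their error is at least $1-1/r$. However, the unit vector along $e_0+(Dr/T)\sum_i ie_i$ separates all the means by at least $D/2$. Thus, $R_1\le2\Phi(-D/4)$.

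### 2.2. Efficient convex formulation

Fix the number $m$ of directions to be returned. The overlap of two classes with priors $a$ and $b$ at distance $t$ is
$$h_{a,b}(t)=\int\min\{a\phi(z),b\phi(z-u)\}\,dz,\qquad\|u\|=t .$$
It does not depend on the ambient dimension. For $a\ge b$, define
$$\omega(a,b)=\omega(b,a)=\frac{b}{\Gamma(m/2+1)^2}\int_0^\infty\big[s\{s+\log(a/b)\}\big]^{m/2}e^{-s}\,ds . \tag{2.2}$$
The constant in our results is
$$Z_{d,m}=\sup\sum_{j<k}\frac{\omega(\pi_j,\pi_k)}{\|x_j-x_k\|^m}, \tag{2.3}$$
where the supremum is over all finite $1$-separated configurations in $\mathbb R^d$ and all priors on them.

**Lemma 1.** *We have $\int_{\mathbb R^m}h_{a,b}(\|u\|)\,du=(2\pi)^{m/2}\omega(a,b)$. If $m>d$, then $0<Z_{d,m}<\infty$. For $m\ge2$,*
$$Z_{1,m}=\frac{m!\,\zeta(m)}{\Gamma(m/2+1)^2}.$$

For $j<k$, let $w_{jk}=\omega(\pi_j,\pi_k)/\pi_k$. For $M\succeq0$ and $k\ge2$, let
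$$H_k(M)=\Big\{\sum_{j<k}w_{jk}\,(\delta_{jk}^\top M\delta_{jk})^{-m/2}\Big\}^{-2/m},$$
with $H_k(M)=0$ if one of the quadratic forms vanishes. We propose the optimization
$$\widehat M\in\operatorname*{argmin}_{M\succeq0,\ \operatorname{tr}(M)\le1}F(M),\qquad F(M)=\sum_{k=2}^K\pi_kL\{H_k(M)\}, \tag{2.4}$$
where $L(z)=(1+z)^{-m/2}+A_m(1+z)^{-m/2-1}$. The constant $A_m>0$ depends only on $m$ and is specified in the proof of Lemma 2.

The function $H_k$ is concave, because it is a multiple of a power mean, with negative exponent, of linear functions of $M$. Since $L$ is convex and decreasing, problem (2.4) is convex. Since $L$ is bounded, a small fraction of indistinguishable classes cannot dominate the objective.

### 2.3. The algorithm

**Algorithm 1.**

- **Input:** the parameters of model (2.1) and the number $m$.
- **Step 1:** Replace $\mu_k$ with $\Sigma^{-1/2}\mu_k$, and solve (2.4).
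- **Step 2:** Draw $g_1,\ldots,g_m$ independently from $N(0,\widehat M)$.
- **Output:** $\widehat{\mathcal S}=\Sigma^{-1/2}\operatorname{span}(g_1,\ldots,g_m)$.

The objective is Lipschitz with constant $C\max_{j,k}\|\delta_{jk}\|^2$. Hence, the ellipsoid method minimizes it to within $\xi$ in time polynomial in the input length and $\log(1/\xi)$ (Grötschel, Lovász and Schrijver (1988)). Such an error adds $\xi$ to the bounds below.

The next two lemmas show that the objective bounds the classification error, and that its minimum is small whenever a good subspace exists.

**Lemma 2.** *Let $M\succeq0$ and $\operatorname{tr}(M)\le1$. If $\mathcal V$ is the span of $m$ independent draws from $N(0,M)$, then $E\,R(\mathcal V)\le F(M)$.*

**Lemma 3.** *Let $\dim(\mathcal S)\le d<m$ and $D\ge1$. Suppose that the points $P_{\mathcal S}\mu_k$, for $k\in\mathcal G$, are $D$-separated, and that $\sum_{k\notin\mathcal G}\pi_k\le\nu$. Then*
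$$F(P_{\mathcal S}/d)\le Z_{d,m}\,d^{m/2}D^{-m}+C(D^{-m-2}+\nu).$$

## 3. Theoretical Properties

We establish an upper bound, a matching computational lower bound, and the necessity of an extra direction. No conditions are placed on the eigenvalues of $\Sigma$, the priors, or the rank of the means. For $0<\rho<1$, write
$$\Lambda=\log(1/\rho),\qquad \mathcal E_{d,m}(\rho)=Z_{d,m}\Big(\frac{d}{8\Lambda}\Big)^{m/2}.$$

**Theorem 1.** *Let $1\le d<m$. There is a $\rho_0>0$, depending only on $m$, such that for every $\rho\le\rho_0$ and every model (2.1) with $R_d\le\rho$, Algorithm 1 satisfies*
$$E\,R(\widehat{\mathcal S})\le\Big(1+\frac{C\log\Lambda}{\Lambda}\Big)\mathcal E_{d,m}(\rho).$$

In the next two theorems, the input is a model (2.1) with rational parameters, so $K$ and $p$ are part of the input. All other quantities are fixed. Both theorems hold with $\Sigma$ restricted to multiples of the identity.

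**Theorem 2.** *Let $1\le d<m$ and $0<\varepsilon<1$. For every sufficiently small $\rho>0$, it is NP-hard to distinguish models with $R_d\le\rho$ from models with*
$$R_m\ge(1-\varepsilon)\,\mathcal E_{d,m}(\rho).$$

The condition $m>d$ has a geometric source. After rounding, two classes at distance $r$ overlap with probability at most of order $r^{-m}$. The sum of $r^{-m}$ over a $d$-dimensional lattice is finite exactly when $m>d$. The next theorem shows that no efficient method avoids the failure at $m=d$.

**Theorem 3.** *For every $d\ge1$ and $0<\varepsilon<1/2$, it is NP-hard to distinguish models with $R_d\le\varepsilon$ from models with $R_d\ge1-\varepsilon$, even when the priors are equal.*

Consider randomized polynomial-time algorithms that return at most $m$ directions. Let $e_{d,m}(\rho)$ be the infimum, over these algorithms, of the worst expected error on models with $R_d\le\rho$.

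**Corollary 1.** *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then (i) $e_{d,d}(\rho)=1$ for every $\rho>0$; and (ii) for $m>d$, we have $e_{d,m}(\rho)/\mathcal E_{d,m}(\rho)\to1$ as $\rho\to0$.*

Since $Z_{1,2}=\pi^2/3$, part (ii) gives the formula in Section 1. The lower bounds also apply to methods that use polynomially many training samples, because samples can be simulated from the parameters.

We now turn to estimation. Given $n$ independent observations, fit (2.1) using the class proportions, the class means, and the unbiased pooled covariance matrix, omitting unobserved classes. Apply Algorithm 1 to the fitted model, and use the fitted Bayes rule on the resulting directions. Let $R_n$ be the conditional error of this rule. Let $\mathcal A$ be the set of variables on which some $\Sigma^{-1}(\mu_j-\mu_k)$ is nonzero.

**Theorem 4.** *Under the conditions of Theorem 1, if $n\ge2(p+K)$, then*
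$$E\,R_n\le(1+C\Lambda^{-1/2})\,\mathcal E_{d,m}(\rho)+C\Big(\frac{p+K}{n}\Big)^{1/2}.$$
*Suppose instead that the method uses only a set $\widehat{\mathcal A}$ of at most $s$ variables, selected on independent data. Then the same statement holds with $s$ in place of $p$, after adding $\Pr(\mathcal A\not\subseteq\widehat{\mathcal A})$ to the bound.*

Thus, the optimal constant is attained once $n/\{(p+K)\Lambda^m\}\to\infty$, although the means contain $pK$ unrestricted parameters.

## 4. Conclusion

In this study, we consider reduced-rank LDA when low rank is a constraint on the classifier and the model itself is unrestricted. If a very accurate rule with $d$ directions exists, then one extra direction is both necessary and sufficient for a polynomial-time method to have a uniformly small error. A convex program attains the optimal leading term for every fixed number of extra directions.

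The lower bounds concern the worst case over models with many classes, and particular models can be much easier. We have not evaluated $Z_{d,m}$ in closed form for $d\ge2$. Nor have we determined $e_{d,m}(\rho)$ for $m>d$ and a fixed, moderate $\rho$.

## Supplementary Material

We use three elementary facts.

First, $\operatorname{err}$ is continuous, and
$$\operatorname{err}(Qu_1,\ldots,Qu_K)\ge\operatorname{err}(u_1,\ldots,u_K)\quad\text{if }\|Q\|\le1. \tag{S.1}$$
Indeed, applying $Q$ and adding independent $N(0,I-QQ^\top)$ noise turns $N(u_k,I)$ into $N(Qu_k,I)$.

Second, if $\mathcal X\subset\mathbb R^d$ is $D$-separated and $m>d$, then for every $y\in\mathbb R^d$,
$$\sum_{x\in\mathcal X:\ \|x-y\|\ge D/2}\|x-y\|^{-m}\le CD^{-m}. \tag{S.2}$$
This follows by summing over dyadic shells, because a ball of radius $r\ge D/2$ contains at most $(4r/D)^d$ of the points.

Third, (2.2) gives
$$c(1+\tau_{jk})^{m/2}\le w_{jk}\le C(1+\tau_{jk})^{m/2},\qquad\tau_{jk}=\log(\pi_j/\pi_k)\ge0. \tag{S.3}$$

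### S1. Proofs of the lemmas in Section 2

**Proof of Lemma 1.** Let $v_a(y)$ be the volume of $\{z\in\mathbb R^m:a\phi(z)>y\}$. Then
$$\int h_{a,b}(\|u\|)\,du=\iint\min\{a\phi(z),b\phi(z')\}\,dz\,dz'=\int_0^\infty v_a(y)v_b(y)\,dy .$$
For $a\ge b$, the substitution $y=b(2\pi)^{-m/2}e^{-s}$ gives the first claim.

The inequality $v_av_b\le(v_a^2+v_b^2)/2$ yields $\omega(a,b)\le\omega(1,1)(a+b)/2$, where $\omega(1,1)=m!/\Gamma(m/2+1)^2$. Therefore, the sum in (2.3) is at most
$$\frac{\omega(1,1)}2\sum_k\pi_k\sum_{j\ne k}\|x_j-x_k\|^{-m},$$
which is bounded by (S.2). For $d=1$, the inner sum is at most $2\zeta(m)$. Equal priors on $\{1,\ldots,K\}$ attain the resulting bound as $K\to\infty$. $\square$

**Proof of Lemma 2.** Let $c_m=2^{-m/2}/\Gamma(m/2+1)\le1$, which is $(2\pi)^{-m/2}$ times the volume of the unit ball in $\mathbb R^m$. We first show that, if $x=\delta^\top M\delta>t^2$, then
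$$\Pr(\|P_{\mathcal V}\delta\|\le t)\le c_m\Big(\frac{t^2}{x-t^2}\Big)^{m/2}. \tag{S.4}$$

Let $G=(g_1,\ldots,g_m)$, $\xi=G^\top\delta/\sqrt x$, and $u=M\delta/\sqrt x$. Then $\xi\sim N(0,I_m)$ and $G=u\xi^\top+G'$. Here, $G'$ is independent of $\xi$ and has independent $N(0,M-uu^\top)$ columns $g_i'$. In particular, $\|u\|\le1$ and $E\|g_i'\|\le(1-\|u\|^2)^{1/2}$.

If $\|P_{\mathcal V}\delta\|\le t$, then for every $a\in\mathbb R^m$,
$$\sqrt x\,|\xi^\top a|=|\delta^\top Ga|\le t\|Ga\|\le t\|u\|\,|\xi^\top a|+t\|G'a\| .$$
Thus, $\xi$ lies in the image of the unit ball under $\lambda(G'^\top G')^{1/2}$, where $\lambda=t/(\sqrt x-t\|u\|)$. By Hadamard's inequality, this event has conditional probability at most $c_m\lambda^m\prod_i\|g_i'\|$. Its probability is therefore at most $c_m\{\lambda(1-\|u\|^2)^{1/2}\}^m$. The Cauchy–Schwarz inequality gives
$$t\|u\|+(x-t^2)^{1/2}(1-\|u\|^2)^{1/2}\le\sqrt x,$$
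and (S.4) follows.

Considering $t^2\le x/2$ and $t^2>x/2$ separately, we obtain, for all $t\ge0$ and $x>0$,
$$\Pr(\|P_{\mathcal V}\delta\|\le t)\le c_m(t^2/x)^{m/2}+C(t^2/x)^{m/2+1}. \tag{S.5}$$

Now fix $j<k$ and write $h_{jk}=h_{\pi_j,\pi_k}$. By (S.1), the continuous function $h_{jk}/\pi_k$ decreases from one to zero. It is therefore the survival function of a positive random variable $T$, which we take to be independent of $\mathcal V$. Lemma 1 gives $c_mE\,T^m=w_{jk}$.

Since $\min(a,b)\le\sqrt{ab}$, we have $\Pr(T>t)\le\exp(\tau_{jk}/2-t^2/8)$. Together with (S.3), this gives $E\,T^{m+2}\le Cw_{jk}^{1+2/m}$. Put $y_{jk}=w_{jk}(\delta_{jk}^\top M\delta_{jk})^{-m/2}$. By (S.5),
$$E\,h_{jk}(\|P_{\mathcal V}\delta_{jk}\|)=\pi_k\Pr(\|P_{\mathcal V}\delta_{jk}\|<T)\le\pi_k\big(y_{jk}+Cy_{jk}^{1+2/m}\big).$$

For nonnegative numbers $f_k$, telescoping gives
$$\sum_kf_k-\max_kf_k=\sum_{k\ge2}\min\Big(f_k,\max_{j<k}f_j\Big).$$
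Apply this identity to $f_k=\pi_k\phi(z-P_{\mathcal V}\mu_k)$ and integrate. The $k$th term is at most $\pi_k$, and also at most $\sum_{j<k}h_{jk}(\|P_{\mathcal V}\delta_{jk}\|)$. Because $\sum_{j<k}y_{jk}=H_k^{-m/2}$,
$$E\,R(\mathcal V)\le\sum_{k\ge2}\pi_k\min\big(1,\ H_k^{-m/2}+CH_k^{-m/2-1}\big).$$
Choose $A_m$ so that $\min(1,z^{-m/2}+Cz^{-m/2-1})\le L(z)$ for all $z\ge0$. This is possible because $z^{-m/2}-(1+z)^{-m/2}=O(z^{-m/2-1})$ as $z\to\infty$. $\square$

**Proof of Lemma 3.** Let $M=P_{\mathcal S}/d$ and $r_{jk}=\|P_{\mathcal S}\delta_{jk}\|$. Remove from $\mathcal G$ every $k$ such that $r_{jk}<D/2$ for some $j<k$ outside $\mathcal G$. Call the remaining set $\mathcal G'$. Each $j$ removes at most one class, whose prior is at most $\pi_j$. Hence, the classes outside $\mathcal G'$ contribute at most $2\nu L(0)$ to $F(M)$.

For $k\in\mathcal G'$ with $k\ge2$, write $H_k^{-m/2}=B_k+B_k'$. Here, $B_k$ and $B_k'$ are the sums of $d^{m/2}w_{jk}r_{jk}^{-m}$ over $j<k$ inside and outside $\mathcal G$, respectively. Since $(1+H_k)^{-m/2}\le B_k+\min(1,B_k')$,
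$$L(H_k)\le B_k+CB_k^{1+2/m}+CB_k' .$$
We sum the three terms over these $k$, with weights $\pi_k$.

The definition (2.3) and the homogeneity of $\omega$ give $\sum_k\pi_kB_k\le Z_{d,m}d^{m/2}D^{-m}$.

By (S.3), both $w_{jk}$ and $w_{jk}^{1+2/m}$ are at most $C\pi_j/\pi_k$. Hölder's inequality and (S.2) therefore give
$$B_k^{1+2/m}\le C\Big(\sum_{j\in\mathcal G,\,j<k}r_{jk}^{-m}\Big)^{2/m}\sum_{j\in\mathcal G,\,j<k}w_{jk}^{1+2/m}r_{jk}^{-m}\le\frac{C}{D^2\pi_k}\sum_{j\in\mathcal G,\,j<k}\pi_jr_{jk}^{-m}.$$
Summing first over $k$ and using (S.2) again yields $\sum_k\pi_kB_k^{1+2/m}\le CD^{-m-2}$.

Finally, the definition of $\mathcal G'$ and (S.2) give
$$\sum_k\pi_kB_k'\le C\sum_{j\notin\mathcal G}\pi_j\sum_{k\in\mathcal G',\,k>j}r_{jk}^{-m}\le C\nu.\qquad\square$$

### S2. Proofs of the upper bounds

**Proof of Theorem 1.** Let $\mathcal S$ attain $R_d$. Let $\mathcal G$ contain the classes whose conditional error under the Bayes rule on $\mathcal S$ is at most $\rho\Lambda^m$. By Markov's inequality, the other classes have total prior at most $\Lambda^{-m}$.

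If two projected means are at distance $t$, then the conditional errors of these classes sum to at least $2\Phi(-t/2)$ under any rule. For two classes in $\mathcal G$, it follows that $\Phi(-t/2)\le\rho\Lambda^m$. Since $\Phi(-t/2)\ge ce^{-t^2/8}/(1+t)$, the projected means in $\mathcal G$ are $D$-separated with
$$D^2=8\Lambda-C\log\Lambda .$$
Lemma 2 gives $E\,R(\widehat{\mathcal S})\le F(\widehat M)\le F(P_{\mathcal S}/d)$. Now apply Lemma 3 with $\nu=\Lambda^{-m}\le\Lambda^{-m/2-1}$. $\square$

**Proof of Theorem 4.** Work in coordinates in which the true covariance is $I_p$. Define
$$\Delta_1=\|\widehat\Sigma-I_p\|,\qquad\Delta_2=\big\|\big(\widehat\pi_k^{1/2}(\widehat\mu_k-\mu_k)\big)_k\big\|,\qquad\Delta_3=\sum_k|\widehat\pi_k-\pi_k|,$$
and let $\Delta=\Delta_1+\Delta_2+\Delta_3$. Given the labels, the columns in $\Delta_2$ for the observed classes are independent $N(0,I_p/n)$ vectors. Moreover, $\widehat\Sigma$ is a normalized Wishart matrix with at least $n/2$ degrees of freedom. Standard Gaussian matrix bounds (Vershynin (2018, Chap. 4)) and $E\Delta_3\le(K/n)^{1/2}$ give
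$$E\Delta\le C\{(p+K)/n\}^{1/2}.$$

For every projection $P$ of rank at most $m$,
$$\sum_k\widehat\pi_k\|P(\widehat\mu_k-\mu_k)\|\le\sqrt m\,\Delta_2,\qquad\|P(\widehat\Sigma-I_p)P\|_F\le\sqrt m\,\Delta_1 .$$
By Pinsker's inequality, the true and fitted laws of $(Y,PX)$ are within $C\Delta$ in total variation, simultaneously for all such $P$. Thus, $R_n$ exceeds the Bayes error of $\widehat{\mathcal S}$ in the fitted model by at most $C\Delta$.

Take $\mathcal S$, $\mathcal G$, and $D$ from the preceding proof. Keep the observed classes in $\mathcal G$ for which $\|P_{\mathcal S}(\widehat\mu_k-\mu_k)\|\le1$. The other classes have fitted prior mass at most $\Lambda^{-m}+C\Delta$. After reduction to $\mathcal S$, the retained classes have fitted Mahalanobis distances at least $(D-2)(1+\Delta_1)^{-1/2}$.

If $\Delta_1\le1$, then Lemmas 2 and 3, applied to the fitted model, bound its expected error by $(1+C\Lambda^{-1/2})\mathcal E_{d,m}(\rho)+C\Delta$. If $\Delta_1>1$, then $R_n\le\Delta$. Taking expectations proves the first statement.

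For the second, let $\Pi$ project onto the span of the $\delta_{jk}$ in the whitened coordinates. The vector $P_{\mathcal S}\Pi X$ is a function of $P_{\Pi\mathcal S}X$, and $(I_p-\Pi)X$ is independent of $(Y,\Pi X)$. Hence, $R(\Pi\mathcal S)\le R(\mathcal S)$. In the original coordinates, an optimal subspace therefore lies in $\operatorname{span}\{\Sigma^{-1}(\mu_j-\mu_k)\}$, and uses only variables in $\mathcal A$. When $\mathcal A\subseteq\widehat{\mathcal A}$, the model for $X_{\widehat{\mathcal A}}$ has the same $R_d$, and the first statement applies. $\square$

### S3. A general reduction

A label cover instance consists of a regular graph with vertex set $V$, a label set $[q]=\{1,\ldots,q\}$, and maps $p_{eu},p_{ev}:[q]\to[q']$ for each edge $e=uv$. A labeling $\ell$ satisfies $e$ if $p_{eu}(\ell(u))=p_{ev}(\ell(v))$. We use the following theorem of Guruswami et al. (2016), as stated in Briët, Regev and Saket (2017; Theorem 2.1 of arXiv:1412.4413).

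**Smooth label cover.** *For all $\sigma,\gamma>0$, there are integers $q,q'$, and an integer $t$ depending only on $\sigma$, such that it is NP-hard to distinguish*

- *YES instances, in which some labeling satisfies every edge, from*
- *NO instances, in which every labeling satisfies less than a fraction $\sigma$ of the edges.*

*The instances have three further properties: (a) for every $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges at $v$ have $p_{ev}(i)=p_{ev}(j)$; (b) every fiber of every $p_{ev}$ has at most $t$ elements; (c) any set containing a fraction $\alpha$ of the vertices contains at least a fraction $\alpha^2/2$ of the edges.*

Let $\mathcal H$ be the subspace of all $a=(a_v)\in(\mathbb R^q)^V$ such that
$$\sum_{i:\,p_{eu}(i)=j}a_{ui}=\sum_{i:\,p_{ev}(i)=j}a_{vi}\qquad\text{for all } e=uv\text{ and } j\in[q'].$$
For a YES instance with satisfying labeling $\ell$, the vector with $a_v=e_{\ell(v)}$ belongs to $\mathcal H$. The next lemma is the decoding argument of the two papers just cited. We write $E_v$ and $\Pr_v$ for averages over a uniform vertex.

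**Lemma 4.** *Let $0<\kappa<1/2$, $\sigma=\kappa^8/1024$, and $\gamma=\sigma/t^4$. In a NO instance, every $a\in\mathcal H$ with $E_v\|a_v\|^2\le1$ satisfies $\Pr_v(\|a_v\|_\infty\ge\kappa)\le2\kappa$.*

**Proof.** Otherwise, $V_0=\{v:\|a_v\|_\infty\ge\kappa,\ \|a_v\|^2\le1/\kappa\}$ contains at least a fraction $\kappa$ of the vertices. For $v\in V_0$, let
$$I_v=\{i:|a_{vi}|\ge\kappa/4\},\qquad J_v=\{i:|a_{vi}|\ge\kappa/(4t)\}.$$
Then $|I_v|\le16/\kappa^3$ and $|J_v|\le16t^2/\kappa^3$. By (a), the map $p_{ev}$ fails to be injective on $J_v$ for at most a fraction $\kappa^2/8$ of the edges at $v$. By (c), at least a fraction $\kappa^2/4$ of all edges lie in $V_0$ and have this injectivity at both ends.

On such an edge $uv$, choose $i$ with $|a_{ui}|\ge\kappa$. By (b), the sum over its fiber has absolute value at least $3\kappa/4$. The matching fiber at $v$ has the same sum and at most one element of $J_v$, so it contains an element of $I_v$. Independent uniform labels from the sets $I_v$ thus satisfy this edge with probability at least $\kappa^6/256$. Some labeling then satisfies a fraction $\sigma$ of all edges, which is a contradiction. $\square$

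A *template* consists of rational priors $\pi_1,\ldots,\pi_N$ and a random configuration $U=(U_1,\ldots,U_N)$ in $\mathbb Q^d$. We require $U$ to be a function of a uniformly distributed seed from a finite set. Its *Gaussian counterpart* $\widetilde U$ is the $m\times N$ matrix whose rows are independent centered Gaussian vectors with covariance $(E\,U_j^\top U_k)_{j,k}$. We regard the columns of $\widetilde U$ as points in $\mathbb R^m$. Define
$$\psi(A)=E\operatorname{err}(A^{1/2}\widetilde U),\qquad\psi^*=\inf E\,\psi(A),$$
where the infimum is over random positive semidefinite $m\times m$ matrices $A$ with $E\operatorname{tr}(A)\le m/d$. By (S.1), $\psi$ is nonincreasing in the positive semidefinite order.

**Lemma 5.** *Fix a template and $\eta>0$. For suitable $\sigma$ and $\gamma$, there is a polynomial-time map from smooth label cover instances to models (2.1) such that*

*(i) a YES instance gives $R_d\le E\operatorname{err}(U)+\eta$;*

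*(ii) a NO instance gives $R_m\ge\psi^*-\eta$.*

*The covariance is a multiple of the identity. The priors are equal if those of the template are equal.*

**Proof.** Multiply $U$ by an independent uniform signed permutation matrix. This changes neither $E\operatorname{err}(U)$ nor $\psi$. The coordinates $U_{rk}$, for $r\in[d]$, then satisfy
$$E\,U_{rk}=0,\qquad E\,U_{rj}U_{r'k}=1\{r=r'\}\,E(U_j^\top U_k)/d. \tag{S.6}$$
Take the parameters of Lemma 4, with $\kappa$ chosen below.

*Construction.* The predictor space is $\mathbb R\times\{(\mathbb R^q)^V\}^d$. Let $e_0$ be its first coordinate vector, and let $\Pi$ project onto $\{0\}\times\mathcal H^d$.

A group $g$ consists of a vertex $v$ and $q$ seeds, which determine configurations $U^1,\ldots,U^q$. Number the groups by consecutive integers $\iota(g)$, and give them equal probability. Let $y_{gk}$ have entry $U^i_{rk}$ in position $(r,v,i)$, for $r\in[d]$ and $i\in[q]$, and zeros elsewhere. The class $(g,k)$ has prior $\Pr(g)\pi_k$, covariance $I/|V|$, and mean
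$$T\iota(g)e_0+\Pi y_{gk},$$
where $T$ is a large integer. The parameters are rational, and there are $O(|V|)$ classes. Whitening multiplies the means by $|V|^{1/2}$.

*Proof of (i).* Let $b_r$ be $|V|^{-1/2}(e_{\ell(v)})_v$, placed in the $r$th copy of $\mathcal H$. These $d$ vectors are orthonormal, and they project the whitened means of group $g$ to $U^{\ell(v)}$.

Replace $b_1$ with $(1-\theta^2)^{1/2}b_1+\theta e_0$. For small $\theta>0$, this increases the error within each group by at most $\eta/2$. It also translates different groups by amounts at least $\theta T$ apart along the first axis. The template is bounded, so for large $T$ the nearest translate identifies the group with error at most $\eta/2$. Both $\theta$ and $T$ depend only on the template and $\eta$.

*Proof of (ii).* Let $b_1,\ldots,b_m$ be an orthonormal basis of a subspace, padded with zero vectors if necessary. Put $a^l=|V|^{1/2}\Pi b_l$, so that $E_v\sum_r\|a^l_{rv}\|^2\le1$. Let $\alpha_{rvi}=(a^1_{rvi},\ldots,a^m_{rvi})^\top$. Up to a common translation, the projected whitened means in group $g$ are
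$$W_k=\sum_{i=1}^q\sum_{r=1}^d\alpha_{rvi}U^i_{rk}.$$
Revealing the group cannot increase the Bayes error. Hence, the error of the subspace is at least $E\operatorname{err}(W)$.

Given $v$, the matrix $W$ is a sum of $q$ independent centered matrices. By (S.6), it has the same covariance as $A_v^{1/2}\widetilde U$, where
$$A_v=\frac1d\sum_{r,i}\alpha_{rvi}\alpha_{rvi}^\top,\qquad E_v\operatorname{tr}(A_v)\le m/d .$$
By Lemma 4 and Markov's inequality, all but a fraction $2md\kappa+\eta/3$ of the vertices satisfy
$$\max_{r,i}\|\alpha_{rvi}\|_\infty<\kappa,\qquad\operatorname{tr}(A_v)\le3m/\eta. \tag{S.7}$$

If $\kappa$ is small enough, independently of $q$, then (S.7) implies
$$|E\{\operatorname{err}(W)\mid v\}-\psi(A_v)|\le\eta/3 .$$
Otherwise, there would be a sequence of counterexamples with $\kappa\to0$ and, by compactness, $A_v\to A$. The summands tend uniformly to zero, so Lindeberg's theorem gives $W\to A^{1/2}\widetilde U$ in distribution. This is a contradiction, because $\operatorname{err}$ and $\psi$ are bounded and continuous.

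Taking also $2md\kappa\le\eta/3$, we obtain $E\operatorname{err}(W)\ge E_v\psi(A_v)-\eta\ge\psi^*-\eta$. $\square$

### S4. Proofs of the lower bounds

**Proof of Theorem 2.** By (2.3) and continuity, we can choose rational priors, rational points $x_1,\ldots,x_N\in\mathbb R^d$, and a rational $\theta>0$ such that the points are $(1+2\theta)$-separated and
$$S:=\sum_{j<k}\omega(\pi_j,\pi_k)v_{jk}^{-m/2}\ge(1-\varepsilon/2)Z_{d,m},\qquad v_{jk}=\|x_j-x_k\|^2+2\theta^2 .$$
These choices do not depend on $\rho$. With independent uniform signs $s_k$, take the template
$$U_k=D(x_k+\theta s_ke_1),\qquad D=\big\lceil\{8\log(N/\rho)\}^{1/2}\big\rceil .$$
Every realization is $D$-separated. The nearest-mean rule gives $\operatorname{err}(U)\le N\Phi(-D/2)\le\rho/2$. Also, $D^2/(8\Lambda)\to1$ and $\rho=o(D^{-m})$ as $\rho\to0$. By Lemma 5 with $\eta=\rho/2$, it suffices to prove
$$\liminf_{D\to\infty}D^m\psi^*\ge S\,d^{m/2}. \tag{S.8}$$

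The rows of $\widetilde U$ have covariance $D^2(x_j^\top x_k+\theta^21\{j=k\})_{j,k}$, which is nonsingular. Fix a small $\lambda>0$, and first suppose that $A\succeq\lambda I_m$ and $\operatorname{tr}(A)\le1/\lambda$. Let $u=A^{1/2}\widetilde U$ and $f_k(z)=\pi_k\phi(z-u_k)$. Bonferroni's inequality, applied to the level sets of the $f_k$, gives
$$\operatorname{err}(u)\ge\sum_{j<k}\int\min(f_j,f_k)-\sum_{i<j<k}\int\min(f_i,f_j,f_k).$$

The difference $u_j-u_k$ has law $N(0,D^2v_{jk}A)$. Its density at $y$ is at least
$$(2\pi D^2v_{jk})^{-m/2}\det(A)^{-1/2}\exp\{-\|y\|^2/(2D^2v_{jk}\lambda)\}.$$
By Lemma 1 and monotone convergence, the first sum has expectation at least $\{S-o(1)\}D^{-m}\det(A)^{-1/2}$, uniformly in such $A$.

For a triple, the joint density of $(u_j-u_i,u_k-u_i)$ is uniformly $O(D^{-2m})$. The function $\min\{\phi(z),\phi(z'),\phi(z'')\}$ is integrable on $\mathbb R^{3m}$, so the second sum has expectation $O(D^{-2m})$. The arithmetic–geometric mean inequality now gives
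$$D^m\psi(A)\ge\{S-o(1)\}\{\operatorname{tr}(A)/m\}^{-m/2}.$$

For an arbitrary $A\succeq0$, use $\psi(A)\ge\psi(A+\lambda I_m)$. We obtain, uniformly in $A$,
$$D^m\psi(A)\ge\{S-o(1)\}\Big[\{\operatorname{tr}(A)/m+\lambda\}^{-m/2}-(m\lambda)^{m/2}\Big],$$
because the bracket is negative when $\operatorname{tr}(A+\lambda I_m)>1/\lambda$. The bracket is convex and decreasing in $\operatorname{tr}(A)$. Jensen's inequality gives
$$\liminf_{D\to\infty}D^m\psi^*\ge S\big\{(1/d+\lambda)^{-m/2}-(m\lambda)^{m/2}\big\}.$$
Letting $\lambda\to0$ proves (S.8). $\square$

**Proof of Theorem 3.** Let $m=d$. Index $2^{dn}$ equiprobable classes by words $k=(k_1,\ldots,k_n)$ with $k_l\in\{-1,1\}^d$, and write $k_{<l}=(k_1,\ldots,k_{l-1})$. In this proof, $n$ is the word length. Attach an independent uniform sign $s_w$ to every word $w$ of length less than $n$, and set
$$U_k=D\sum_{l=1}^n2^{n-l}s_{k_{<l}}k_l .$$
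For any signs, the map $k\mapsto(s_{k_{<l}}k_l)_l$ is a bijection. Thus, every realization is a cubic grid with spacing $2D$. Choose a positive integer $D$, independent of $n$, such that $\operatorname{err}(U)\le2d\,\Phi(-D)\le\varepsilon/2$.

Comparing covariances shows that the Gaussian counterpart is
$$\widetilde U_k=D\sum_{l=1}^n2^{n-l}G_{k_{<l}}k_l,$$
where the $G_w$ are independent $d\times d$ standard Gaussian matrices. Put $t=4/\varepsilon$ and $a_n=1-\psi(tI_d)$. Markov's inequality and the monotonicity of $\psi$ give $\psi^*\ge1-a_n-\varepsilon/4$. By Lemma 5 with $\eta=\varepsilon/2$, it remains to find an $n$ with $a_n\le\varepsilon/4$.

Let $b=D\sqrt t$, $f_n(z)=\max_k\phi(z-\sqrt t\,\widetilde U_k)$, and $\bar f_n=Ef_n$. Then $a_n=2^{-dn}\int\bar f_n$. Splitting a word at its first letter gives
$$f_{n+1}(z)=\max_{y\in\{-1,1\}^d}f_n^{\,y}(z-2^nb\,Gy),$$
where the $f_n^{\,y}$ are independent copies of $f_n$, independent of $G$.

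A maximum of numbers in $[0,1]$ is at most their sum minus the product of any two of them. Apply this to one pair $y,-y$, and integrate. We obtain
$$2^{d(n+1)}(a_n-a_{n+1})\ge\iint\bar f_n(z)\bar f_n(z')\chi_n(z-z')\,dz\,dz', \tag{S.9}$$
where $\chi_n$ is the density of $N(0,4^{n+1}b^2d\,I_d)$.

Bounding the maximum in $f_n$ by a sum shows that $2^{-dn}\bar f_n$ is dominated by a centered spherical normal density with variance at most $4^nb^2d$. Hence, there is an $r$, independent of $n$, such that the integral of $\bar f_n$ outside the ball of radius $r2^n$ is at most $2^{dn}\varepsilon/8$.

If $a_n>\varepsilon/4$, then the integral inside this ball is at least $2^{dn}\varepsilon/8$. For $z$ and $z'$ in the ball, $\chi_n(z-z')\ge c'2^{-dn}$. Therefore, (S.9) gives $a_n-a_{n+1}\ge c''$, where $c',c''>0$ do not depend on $n$. Since $0\le a_n\le1$, this cannot hold for every $n$. $\square$

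**Proof of Corollary 1.** The expected error of a randomized algorithm can be estimated to any fixed accuracy by repeated runs on the model and simulated test points. An algorithm that beat the lower bound in Theorem 2 or 3 by a fixed amount would therefore decide the corresponding NP-hard problem in randomized polynomial time. This proves (i) and the lower bound in (ii).

The upper bound follows from Theorem 1 once finite precision is accounted for. If $p\le m$, return the whole space. Otherwise, replace $\widehat M$ with $(1-\xi)\widehat M+\xi I_p/p$, for a small fixed $\xi>0$. By convexity, this increases $F$ by at most $C\xi$. The smallest singular value of $(g_1,\ldots,g_m)$ is then at least inverse polynomial with probability $1-\xi$. Thus, polynomially many digits in the whitening, the weights, and the Gaussian draws change the expected error by $O(\xi)$. Finally, let $\xi\to0$. $\square$
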